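\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage[a4paper, hcentering]{geometry}
\usepackage{amsthm, mathtools, amssymb}
\usepackage[ruled, lined, linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\err}{err}
\newcommand{\nd}{\mathsf{d\mkern-1.0mu{l}}}
\newcommand{\dd}{\mathrm d}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\Nnd}{N^{\mathrm{nd}}}
\newcommand{\Nval}{N^{\mathrm{val}}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
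\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The Size of Scenario Trees in High Dimension}\\ Coding Theorems for Processes with Independent Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scenario trees for multistage stochastic programs are built by quantization or by conditional sampling. We ask how many scenarios each method needs when the dimension is large.

For every process with a finite $r$-th moment, we bound the error of a sampled tree in nested distance from above and below by a deterministic transport problem. For a process with $m$ independent, identically distributed components, we deduce a coding theorem: accuracy~$\delta$ requires $\exp(m\cR(\delta)+o(m))$ scenarios, where $\cR$ is Shannon's rate--distortion function restricted to bicausal couplings. We find the limiting errors of the best tree and of the Monte Carlo tree for all positive exponential branching rates. They differ by a factor of at most two, and both are explicit for Gaussian components and quadratic cost.

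For the same processes we count the scenarios needed to reproduce the optimal values of all Lipschitz programs. For additive distances we find the exponent within a factor of two, and we find its exact long-horizon rate for contracting Markov chains. For standardized Gaussian autoregressions with coefficient $|a|<1$ and the root mean square distance, this rate is $\frac12\log\bigl(a^2+(1-a^2)/\delta^2\bigr)$ for $\delta<1$, whereas the nested distance of order two demands $\log(1/\delta)$.
\end{abstract}

\noindent\textbf{Classification:} 90C15, 94A34, 49Q22

\section{Introduction and Mathematical Setting}
Multistage stochastic programs are solved numerically on scenario trees, and the work grows with the number of scenarios. How many scenarios a given accuracy requires is therefore a basic question of the subject.

For two stages the answer is classical. In fixed dimension it is given by Zador's theorem \citep{GL}. In growing dimension it is given by the coding theorem of \citet{Shannon}: approximating $m$ independent copies of a random variable within distance~$\delta$ takes $\exp(mR(\delta)+o(m))$ points, where $R(\delta)$ is the least mutual information between the variable and an approximation within distance~$\delta$.

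With more stages, the tree must also reproduce the flow of information. The nested distance \citep{Pflug, PP12} measures both aspects. Convergence rates are known for trees built from sample paths \citep{BBBW} and, in a relaxed distance, for conditionally sampled It\^o processes \citep{HY}. \citet{PP26} compare stage-wise quantization with conditional sampling for Lipschitz kernels and optimize the branching of both. They conclude that sampling is superior in high dimension, with $\delta^{-2T}$ scenarios for $T$ stages, up to logarithms. Such a count holds for one fixed program \citep{Shapiro}, but not for the nested distance. Their Proposition~2.3 omits the dimension-dependent sample size condition of their Theorem~2.2, and by Zador's theorem no tree attains the count for a process with a density in total dimension above~$2T$. Their questions thus remain: how large must a tree be in high dimension, how should it branch, and how does sampling compare with quantization?

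This paper gives three answers.
\begin{enumerate}
\item For every process with a finite $r$-th moment, the error of a random tree is enclosed between two values of one transport problem, up to explicit corrections (Theorem~\ref{thm:random}). For bounded processes, a factor of order $\delta^{-2T}$ bounds the \emph{overhead} of sampling over quantization (Corollary~\ref{cor:two}).
\item For processes with $m\to\infty$ independent, identically distributed components, we determine the exponent of the minimal number of scenarios and the limiting errors of the best tree and of the Monte Carlo tree (Theorem~\ref{thm:coding}). Each is given by a variational problem for a single component. The kernels need no regularity.
\item For these processes we also count the scenarios needed for the optimal values themselves. For additive distances we obtain the exponent within a factor of two (Theorem~\ref{thm:value}), and its exact rate per stage for contracting Markov chains over long horizons (Theorem~\ref{thm:long}). For Gaussian autoregressions and the Euclidean distance the rate is explicit (Theorem~\ref{thm:AR}), and it can be far below the rate for the nested distance.
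\end{enumerate}

Our tools come from information theory. The constructions adapt soft covering \citep{Wyner, Cuff} and the likelihood encoder \citep{SCP}. With a single stage, our formulas reduce to Shannon's function and to the rate--distortion function with a prescribed output law \citep{SLY, BWO}; a factor of two between these appears in \citet{BM}. The closest multistage theory is that of sequential coding \citep{GP, VB, TSM}. It requires only that the approximation does not anticipate the process. A scenario tree must satisfy the reverse requirement as well, and this is the new element here.
\bigskip

The rest of this section fixes the setting. Sections~\ref{sec:random}, \ref{sec:high} and~\ref{sec:value} treat the three items in turn. Logarithms are natural, and we use the standard properties of entropy~$H$, differential entropy~$h$, relative entropy~$\KL$ and mutual information~$I$ \citep{CT}.

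\subsection{Processes, trees and couplings}
Let $\xi=(\xi_1,\dots,\xi_T)$ take values in $\Xi=\mathbb R^{k_1}\times\dots\times\mathbb R^{k_T}$, and write $\xi_{:t}=(\xi_1,\dots,\xi_t)$. Its law is~$P$, with kernels $P_t(\,\cdot\mid\xi_{:t-1})$. The distance~$d$ on~$\Xi$ is induced by a norm. We fix $r\ge1$, and all processes have finite $r$-th moments.

A \emph{labelled process}~$Q$ consists of labels $\eta=(\eta_1,\dots,\eta_T)$ in Polish spaces, with kernels~$Q_t$, and of values $\tilde\xi_t=y_t(\eta_{:t})\in\mathbb R^{k_t}$ with measurable~$y_t$. The information at stage~$t$ is~$\eta_{:t}$. The process~$P$ is labelled by its own values.

A \emph{tree} is a labelled process with finitely many label paths, its scenarios. We write $J=(J_1,\dots,J_T)$ for its labels. It has \emph{branching at most} $n=(n_1,\dots,n_T)$ if each kernel at stage~$t$ charges at most $n_t$ points. Siblings may carry equal values; an arbitrarily small perturbation separates them.

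\begin{definition}[Nested distance]
A coupling~$\pi$ of $P$ and~$Q$ is \emph{causal from $\xi$ to~$\eta$} if, for every~$t$, the law of~$\xi_t$ given $(\xi_{:t-1},\eta_{:t-1})$ is $P_t(\,\cdot\mid\xi_{:t-1})$. It is \emph{bicausal} if it is causal in both directions, that is, if its kernels~$\pi_t$ are couplings of $P_t$ and~$Q_t$. Its \emph{cost} is $C(\pi)\coloneqq\E_\pi d(\xi,\tilde\xi)^r$, and
\[ \nd_r(P,Q)^r\coloneqq\inf\{C(\pi)\colon \pi\text{ bicausal}\}. \]
\end{definition}

We use three known facts. A coupling is causal from $\xi$ to~$\eta$ exactly when each $\eta_t$ can be simulated from~$\xi_{:t}$ and from random numbers independent of~$\xi$. For a fixed law of~$\xi$, these couplings form a weakly closed convex set (for both facts see \citealp{Lassalle, BBLZ}). Finally, every~$P$ is a limit of trees in~$\nd_r$ \citep{BBP}.

\subsection{Three elementary estimates}
Let $\TV(\mu,\nu)\coloneqq\sup_A|\mu(A)-\nu(A)|$. The first estimate is of a known type, cf.\ \citet{EP}.

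\begin{lemma}\label{lem:TV}
Two laws $\mu$, $\nu$ of $T$-stage processes on the same space have a bicausal coupling whose paths differ with probability at most $\sum_t\E_\mu\TV(\mu_t,\nu_t)$. Moreover,
\[ \TV(\mu,\nu)\le\sum_{t=1}^T\E_\mu\TV(\mu_t,\nu_t)\le 2T\cdot\TV(\mu,\nu). \]
\end{lemma}
\begin{proof}
Couple the kernels maximally at each stage. The paths first differ at stage~$t$ with probability at most $\E_\mu\TV(\mu_t,\nu_t)$. This term equals $\TV(\mu_{:t},\mu_{:t-1}\otimes\nu_t)$, which is at most $\TV(\mu_{:t},\nu_{:t})+\TV(\nu_{:t-1},\mu_{:t-1})$.
\end{proof}

The second estimate converts total variation into cost. Let $\omega(\varepsilon)$ be the supremum of $\E[d(\xi,\tilde\xi)^r;A]$ over all couplings of $P$ and~$Q$, on any probability space, and all events~$A$ of probability at most~$\varepsilon$. The moment assumption gives $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. If all values lie in a set of diameter one, then $\omega(\varepsilon)\le\varepsilon$. For any two couplings of $P$ and~$Q$, a maximal coupling between them shows that
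\begin{equation}\label{eq:omega}
|C(\pi)-C(\pi')|\le\omega\bigl(\TV(\pi,\pi')\bigr).
\end{equation}

Third, let $S$ be the average of $n$ independent copies of a variable $L\ge0$ with mean one. Splitting~$L$ at a level $s\in(0,\infty]$ and bounding the variance of the lower part gives
\begin{equation}\label{eq:mean}
\tfrac12\E|S-1|\le\E[L;L>s]+\tfrac12\sqrt{\E[L^2;L\le s]/n}.
\end{equation}

\section{Random trees}\label{sec:random}
Algorithm~\ref{alg:tree} samples a tree from a labelled process~$Q$. For $Q=P$ it is the conditional sampling scheme studied by \citet{PP26}, and we call its output the \emph{Monte Carlo tree}. Other choices of~$Q$ will produce optimal trees. We write $N_t\coloneqq n_1\cdots n_t$ and $N_0\coloneqq1$.

\begin{algorithm}[t]
\caption{Random tree sampled from~$Q$}\label{alg:tree}
\KwIn{Labelled process~$Q$; branching numbers $n_1,\dots,n_T$}
\For{$t=1,\dots,T$}{
\ForEach{node at stage $t-1$, with samples $\eta_{:t-1}$ along its path}{
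Draw $n_t$ independent samples $u_1,\dots,u_{n_t}$ from $Q_t(\,\cdot\mid\eta_{:t-1})$\;
Attach children $j=1,\dots,n_t$ with sample~$u_j$ and value $y_t(\eta_{:t-1},u_j)$\;
}}
\KwOut{Tree $\tilde P$ whose labels $J_t$ are independent and uniform on $\{1,\dots,n_t\}$}
\end{algorithm}

A bicausal coupling of $P$ and~$Q$ \emph{has densities} if $\pi_t=L_t\cdot(P_t\otimes Q_t)$ for all~$t$. For $a=(a_1,\dots,a_T)\in[1,\infty)^T$ define
\[ V(a)\coloneqq\inf\bigl\{C(\pi)\colon \pi\text{ bicausal with densities and }\E_\pi L_t\le a_t\text{ for all }t\bigr\}. \]

\begin{theorem}[Error of a random tree]\label{thm:random}
Let $\tilde P$ be sampled from~$Q$ with branching~$n$. For every $a\in[1,\infty)^T$,
\[
V(n)-\omega\Biggl(\sum_{t=1}^T\sqrt{\frac{\log N_{t-1}}{2n_t}}\Biggr)
\le\E\nd_r(P,\tilde P)^r
\le V(a)+\omega\Biggl(\frac12\sum_{t=1}^T\sqrt{\frac{a_t}{n_t}}\Biggr).
\]
\end{theorem}

\begin{remark}
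Suppose all values lie in a set of diameter one and $n_t\ge(T/\varepsilon)^2\max(1,\log N_{t-1})$. This has the form of the dimension-free condition in \citet[Theorem~2.2]{PP26}. Then
\[ V(n)-\varepsilon\le\E\nd_r(P,\tilde P)^r\le V(\varepsilon^2n/T^2)+\varepsilon. \]
The condition therefore controls the corrections, while the dimension enters through the leading term~$V$.
\end{remark}

Suppose that a coupling of $P$ and~$\tilde P$ is chosen, measurably, for each outcome of the sampling. Draw the tree, then draw $(\xi,J)$ from this coupling, and let $\eta$ be the samples along the path~$J$. We call the law~$\bar\pi$ of $(\xi,\eta)$ the \emph{averaged law}. Each of $\xi$ and~$J$ is independent of the tree. Hence $\bar\pi$ couples $P$ and~$Q$, and $C(\bar\pi)$ is the expected cost. The next two lemmas describe which averaged laws can occur.

\begin{lemma}[From couplings to trees]\label{lem:cover}
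Let $\pi$ be bicausal with densities, and let $s_1,\dots,s_T\in(0,\infty]$. There are bicausal couplings of $P$ and~$\tilde P$ whose averaged law satisfies
\[ \TV(\bar\pi,\pi)\le\sum_{t=1}^T\Bigl(\pi(L_t>s_t)+\tfrac12\sqrt{\E_\pi[L_t;L_t\le s_t]/n_t}\Bigr). \]
\end{lemma}
\begin{proof}
Setting $L_t=1$ on a null set of histories, we may assume that $L_t$ is the density of a coupling for every history. Fix $\xi_{:t-1}$ and a node with samples~$\eta_{:t-1}$ whose children carry $u_1,\dots,u_{n_t}$. Write $p$ and~$q$ for the two kernels and $L(x,u)$ for the density. Put
\[ S(x)\coloneqq\frac1{n_t}\sum_jL(x,u_j),\qquad \gamma(\dd x,j)\coloneqq\frac{L(x,u_j)}{n_t\max(1,S(x))}\,p(\dd x). \]
The first marginal of~$\gamma$ is $\min(1,S)\,p\le p$. Almost surely the second gives mass at most $1/n_t$ to each child, because $\int L(x,u)\,p(\dd x)=1$ for $q$-almost all~$u$. Adding the normalized product of the two residual marginals completes~$\gamma$ to a coupling of~$p$ with the uniform law. These kernels define a bicausal coupling of $P$ and~$\tilde P$.

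The construction up to stage $t-1$ uses no samples of stage~$t$. Given the past, the children of the current node are therefore independent with law~$q$. The image of~$\gamma$ under $(x,j)\mapsto(x,u_j)$, averaged over the children, thus lies below the kernel~$\bar\pi_t$. It also lies below~$\pi_t$, since $\max(1,S)\ge1$. Its mass is $\E\int\min(1,S)\,\dd p$, so
\[ \TV(\bar\pi_t,\pi_t)\le\tfrac12\int\E|S(x)-1|\,p(\dd x). \]
Apply~\eqref{eq:mean}, integrate over the history under~$\pi$ using Jensen's inequality, and sum by Lemma~\ref{lem:TV}.
\end{proof}

For the converse, the difficulty is that a coupling may inspect the entire tree and match~$\xi_{:t}$ to a node whose subtree happens to suit it. The averaged law is then not bicausal. The next lemma bounds this effect.

\begin{lemma}[From trees to couplings]\label{lem:converse}
Let $\bar\pi$ be the averaged law of any bicausal couplings of $P$ and~$\tilde P$. There is a bicausal coupling~$\pi$ of $P$ and~$Q$ with densities $L_t\le n_t$ and
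\[ \TV(\bar\pi,\pi)\le\sum_{t=1}^T\sqrt{\frac{\log N_{t-1}}{2n_t}}. \]
\end{lemma}
\begin{proof}
Let $u=(u_1,\dots,u_{n_t})$ be the samples at the children of the node $J_{:t-1}$, and let $\sigma$ be the law of~$u$ given $(\xi_{:t-1},\eta_{:t-1})$. Write $p$ and~$q$ for the kernels $P_t$ and~$Q_t$ at this history, and $\bar q$ for the average of the $n_t$ marginals of~$\sigma$.

Given the tree and $(\xi_{:t-1},J_{:t-1})$, the variable~$\xi_t$ has law~$p$ and $J_t$ is uniform. The conditional probability of $\{\xi_t\in A,\ \eta_t\in B\}$ is at most $p(A)\sum_j\mathbf 1_B(u_j)$. After averaging, $\bar\pi_t$ is a coupling of $p$ and~$\bar q$ with
\begin{equation}\label{eq:cap}
\bar\pi_t\le n_t\,p\otimes\bar q.
\end{equation}

We show next that $\bar q$ is close to~$q$. Since $\xi$ is independent of the tree, summing over the $N_{t-1}$ possible nodes gives
\[ \operatorname{Law}(\xi_{:t-1},\eta_{:t-1},u)\le N_{t-1}\cdot P_{:t-1}\otimes Q_{:t-1}\otimes q^{\otimes n_t}. \]
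The relative entropy between these two probability measures is thus at most $\log N_{t-1}$. By the chain rule, $\E\KL(\sigma\mid q^{\otimes n_t})\le\log N_{t-1}$. Superadditivity and convexity of relative entropy give $n_t\KL(\bar q\mid q)\le\KL(\sigma\mid q^{\otimes n_t})$. By Pinsker's inequality,
\[ \E_{\bar\pi}\TV(\bar q,q)\le\sqrt{\log N_{t-1}/(2n_t)}. \]

Now apply to the second coordinate of~$\bar\pi_t$ the transition kernel of a maximal coupling from $\bar q$ to~$q$. The result~$\pi_t$ couples $p$ and~$q$, and $\TV(\pi_t,\bar\pi_t)\le\TV(\bar q,q)$. By~\eqref{eq:cap}, $\pi_t\le n_t\,p\otimes q$. On the exceptional null set of histories put $\pi_t=p\otimes q$. Lemma~\ref{lem:TV} gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
The upper bound follows from Lemma~\ref{lem:cover} with $s_t=\infty$ and from~\eqref{eq:omega}. For the lower bound, apply Lemma~\ref{lem:converse} and~\eqref{eq:omega} to nearly optimal couplings. These can be chosen measurably. Indeed, the set of bicausal couplings of $\xi$ and~$J$ does not depend on the samples, and their costs are equicontinuous in the finitely many node values, so countably many of them suffice.
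\end{proof}

\subsection{Sampling against quantization}
Let $e_r(P;b)$ be the infimum of $\nd_r(P,\cdot\,)$ over all trees with branching at most $b=(b_1,\dots,b_T)$.

\begin{corollary}[Overhead of sampling]\label{cor:two}
For every~$b$, the Monte Carlo tree with branching~$n$ satisfies
\[ \E\nd_r(P,\tilde P)^r\le2^r\,e_r(P;b)^r+\omega\Biggl(\frac12\sum_{t=1}^T\sqrt{\frac{b_t}{n_t}}\Biggr). \]
For $r=2$ and a Euclidean norm, the constant $2^r$ can be replaced by~$2$.
\end{corollary}
\begin{proof}
Take a bicausal coupling $(\xi,J)$ with a tree of branching at most~$b$. Let $\xi'$ be a conditionally independent copy of~$\xi$ given~$J$. The triple is generated stage by stage, by drawing first~$J_t$ and then $\xi_t$ and~$\xi_t'$ independently. Hence $(\xi,\xi')$ is bicausal. Its cost is at most $2^r\E d(\xi,\tilde\xi)^r$. In the Euclidean case it equals $2\E\|\xi-\E[\xi\mid J]\|^2\le2\E\|\xi-\tilde\xi\|^2$.

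Condition on the past of all three processes. Let $q_j>0$ be the probability of child~$j$, and $\varphi_j(x)\le1$ its probability given $\xi_t=x$. The density of $(\xi_t,J_t)$ with respect to the product of its marginals is $\varphi_j(x)/q_j$. Its squared $L^2$ norm is $\sum_jq_j^{-1}\int\varphi_j^2\,\dd P_t\le b_t$. By Jensen's inequality, this norm does not increase when we pass from $J_t$ to~$\xi_t'$, nor when we average over~$J_{:t-1}$. Thus $(\xi,\xi')$ has densities with $\E L_t\le b_t$, and Theorem~\ref{thm:random} applies with $a=b$.
\end{proof}

For $r=1$ and a support of diameter one, the choice $n_t\ge b_t\,T^2/(4\delta^2)$ gives an expected error of at most $2e_1(P;b)+\delta$. Sampling thus competes with any tree of branching at most~$b$ at the price of a dimension-free factor of about $(T/2\delta)^{2T}$ over $b_1\cdots b_T$.

\section{High dimension}\label{sec:high}
Let $P^m$ be the law of $m$ independent copies $\xi^1,\dots,\xi^m$ of~$\xi$, observed simultaneously, so that stage~$t$ has dimension $mk_t$. The distance is
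\[ d_m(x,y)\coloneqq\Bigl(\frac1m\sum_{i=1}^md(x^i,y^i)^r\Bigr)^{1/r}. \]
Products $Q^m$ and~$\pi^m$ are defined likewise. Let $\Nnd_m(\delta)$ be the least number of scenarios of a tree, of any shape, within nested distance~$\delta$ of~$P^m$.

For a bicausal coupling~$\pi$ of a single component with a labelled process~$Q$, put
\[ I_t(\pi)\coloneqq\E_\pi\KL(\pi_t\mid P_t\otimes Q_t)=I(\xi_t;\eta_t\mid\xi_{:t-1},\eta_{:t-1}). \]
By the chain rule, $\sum_tI_t(\pi)=I(\xi;\eta)$. For rates $R=(R_1,\dots,R_T)$ and $\delta>0$ define
\begin{align*}
\cD(R)&\coloneqq\inf\{C(\pi)\colon I_t(\pi)\le R_t\text{ for all }t\},\\
\cR(\delta)&\coloneqq\inf\{I(\xi;\eta)\colon C(\pi)\le\delta^r\}.
\end{align*}
Both infima run over all labelled processes~$Q$ and all bicausal couplings. Let $\cD_\MC(R)$ be the first infimum restricted to $Q=P$.

\begin{theorem}[Coding theorem for the nested distance]\label{thm:coding}
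Let $P$ have a finite $r$-th moment. Let $m\to\infty$, with branching numbers such that $\frac1m\log n_t\to R_t\in(0,\infty)$ for each~$t$.
\begin{enumerate}
\item[(i)] The best trees satisfy $e_r(P^m;n)^r\to\cD(R)$.
\item[(ii)] The Monte Carlo trees satisfy $\nd_r(P^m,\tilde P)^r\to\cD_\MC(R)$ in mean.
\item[(iii)] For every $\delta>0$, $\frac1m\log\Nnd_m(\delta)\to\cR(\delta)$.
\end{enumerate}
Moreover, $\cD\le\cD_\MC\le2^r\,\cD$. For $r=2$ and a Euclidean norm, $\cD_\MC\le2\,\cD$.
\end{theorem}

\begin{remark}[Optimal branching]
The proof yields a construction. Take a nearly optimal coupling~$\pi$ for $\cR(\delta)$ and run Algorithm~\ref{alg:tree} on~$Q^m$, with $\frac1m\log n_t$ slightly above $I_t(\pi)$. In particular, unequal weights and history-dependent branching do not improve the exponent. Without the restriction to bicausal couplings, $\cR$ is Shannon's function. The Lagrangian form of $\cD_\MC$ is an entropy-regularized nested distance of~$P$ to itself, of the kind introduced for computation by \citet{PW} and \citet{EP}.
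\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:coding}]
\emph{Convexity.} Suppose $\xi$ and~$\eta$ are adapted to a filtration~$(\mathcal G_t)$, and that given $\mathcal G_{t-1}$ the variables $\xi_t$ and~$\eta_t$ have the laws $P_t$ and~$Q_t$. Then their joint law~$\pi$ is bicausal, and convexity of relative entropy gives
\begin{equation}\label{eq:filtration}
I_t(\pi)\le\E\KL\bigl(\operatorname{Law}(\xi_t,\eta_t\mid\mathcal G_{t-1})\bigm|P_t\otimes Q_t\bigr).
\end{equation}
Given finitely many couplings, select one at random and append the selection to~$\eta_1$. The cost and each~$I_t$ of this \emph{mixture} are the averages of the given ones. If all the couplings have $Q=P$, we may omit the selection from the label; by~\eqref{eq:filtration} this does not increase~$I_t$. Hence $\cD$ and~$\cD_\MC$ are convex in~$R$, and $\cR$ is convex in~$\delta^r$. The first two are finite by the independent coupling, and $\cR$ is finite because trees are dense. All three are therefore continuous at positive arguments.

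\emph{Upper bounds.} Let $\pi$ be bicausal with $I_t(\pi)<R_t$ for all~$t$, and sample the tree from~$Q^m$. The densities of~$\pi^m$ are products, so $\frac1m\log L_t\to I_t(\pi)$ in probability. Lemma~\ref{lem:cover} with $s_t=\exp\bigl(m(I_t(\pi)+R_t)/2\bigr)$ gives bicausal couplings whose averaged laws satisfy $\TV(\bar\pi_m,\pi^m)\to0$.

By the law of large numbers, $d_m^r\to C(\pi)$ in probability under~$\pi^m$. Also, $d_m^r$ is an average over components, so the modulus~$\omega$ of $(P^m,Q^m)$ is at most that of $(P,Q)$. This gives uniform integrability. Consequently, for any couplings of $P^m$ with the random trees,
\begin{equation}\label{eq:transfer}
\TV(\bar\pi_m,\pi^m)\to0\quad\text{implies that their costs converge in mean to }C(\pi).
\end{equation}
By continuity we obtain $\limsup e_r(P^m;n)^r\le\cD(R)$ and, taking $Q=P$,
\begin{equation}\label{eq:plus}
\E\bigl(\nd_r(P^m,\tilde P)^r-\cD_\MC(R)\bigr)_+\to0.
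\end{equation}
Taking $C(\pi)<\delta^r$ and rates slightly above $I_t(\pi)$ gives the upper bound in~(iii).

\emph{Lower bound for all trees.} Consider a bicausal coupling of $\xi=(\xi^1,\dots,\xi^m)$ with a tree. Let $\pi^{(i)}$ be the law of $(\xi^i,J)$, with the $i$-th component of the node values. Given $(\xi_{:t-1},J_{:t-1})$, the variables $\xi_t^1,\dots,\xi^m_t$ are independent with laws $P_t(\,\cdot\mid\xi^i_{:t-1})$. So each $\pi^{(i)}$ is bicausal, and by~\eqref{eq:filtration}
\[
\sum_iI_t(\pi^{(i)})\le\sum_iI(\xi_t^i;J_t\mid\xi_{:t-1},J_{:t-1})\le I(\xi_t;J_t\mid\xi_{:t-1},J_{:t-1})\le H(J_t\mid J_{:t-1}).
\]
The uniform mixture of the $\pi^{(i)}$ has the same cost as the given coupling, and it has $I_t\le\frac1mH(J_t\mid J_{:t-1})$. The entropy $H(J_t\mid J_{:t-1})$ is at most $\log n_t$ if the branching is at most~$n$. The sum of these entropies is at most the logarithm of the number of scenarios. This proves (i) and~(iii).

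\emph{Lower bound for Monte Carlo trees.} Since all $R_t$ are positive, $\log N_{t-1}/n_t\to0$. By Theorem~\ref{thm:random}, there are bicausal couplings of $P^m$ with itself that satisfy $\E L_t\le n_t$ and have cost at most $\E\nd_r(P^m,\tilde P)^r+o(1)$. Let $\pi^{(i)}$ be the law of the $i$-th pair of components. By~\eqref{eq:filtration} and superadditivity of relative entropy with respect to a product,
\[ \sum_iI_t(\pi^{(i)})\le\E\log L_t\le\log n_t. \]
The uniform mixture shows that $\liminf\E\nd_r(P^m,\tilde P)^r\ge\cD_\MC(R)$. With~\eqref{eq:plus}, this proves~(ii).

Finally, $\cD\le\cD_\MC$ holds by definition. The reverse bounds follow from (i), (ii) and Corollary~\ref{cor:two} with $b_t=\lceil e^{mR_t}\rceil$ and $n_t=mb_t$.
\end{proof}

\subsection{Gaussian processes}
Let $r=2$, let the norm be Euclidean, and let $P$ be centered Gaussian with nonsingular covariance. The Cholesky decomposition gives $\xi=\sum_tG_tZ_t$. Here the innovations $Z_t\in\mathbb R^{k_t}$ are independent standard Gaussian vectors generating the same filtration as~$\xi$, and $G_t$ is the $t$-th block column of the Cholesky factor. After rotating~$Z_t$, the columns of~$G_t$ are orthogonal. Denote their squared norms by $\lambda_{tj}$, $j=1,\dots,k_t$. They measure the effect of an innovation on the whole future path.

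\begin{proposition}[Gaussian exponents]\label{prop:Gauss}
In this setting, with minima over all $R_{tj}\ge0$ such that $\sum_jR_{tj}\le R_t$,
\[
\cD(R)=\min\sum_{t,j}\lambda_{tj}\,e^{-2R_{tj}},\qquad
\cD_\MC(R)=\min\sum_{t,j}2\lambda_{tj}\Bigl(1-\sqrt{1-e^{-2R_{tj}}}\Bigr).
\]
For $\delta^2<\sum_{t,j}\lambda_{tj}$, let $\theta$ solve $\sum_{t,j}\min(\theta,\lambda_{tj})=\delta^2$. Then $\cR(\delta)=\frac12\sum_{t,j}\log_+(\lambda_{tj}/\theta)$.
\end{proposition}
\begin{proof}
We separate the stages, as in the formula of \citet{GW} for two Gaussian processes. In the joint filtration of a bicausal coupling, the martingale of conditional expectations of~$\xi$ has increments $G_tZ_t$. The corresponding increments~$W_t$ for~$\tilde\xi$ are functions of~$\eta_{:t}$ alone. Orthogonality of martingale increments gives
\[ C(\pi)\ge\sum_t\E\|G_tZ_t-W_t\|^2\ge\sum_{t,j}\lambda_{tj}\E\operatorname{Var}(Z_{tj}\mid\eta_{:t}). \]
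Put $R_{tj}\coloneqq I(Z_{tj};\eta_{:t})$. As $Z_t$ is independent of the joint past, $\sum_jR_{tj}\le I(Z_t;\eta_{:t})\le I_t(\pi)$. The Gaussian maximum entropy bound gives $\E\operatorname{Var}(Z_{tj}\mid\eta_{:t})\ge e^{-2R_{tj}}$. This is the lower bound for~$\cD$.

If $Q=P$, then $W_t=G_tZ'_t$, where $Z'$ are the innovations of~$\eta$. The correlation~$c_{tj}$ of $Z_{tj}$ and~$Z'_{tj}$ satisfies $1-c_{tj}^2\ge\E\operatorname{Var}(Z_{tj}\mid\eta_{:t})\ge e^{-2R_{tj}}$. Since $C(\pi)\ge\sum2\lambda_{tj}(1-c_{tj})$, the lower bound for~$\cD_\MC$ follows.

Both bounds are attained by independent Gaussian pairs $(Z_{tj},Z'_{tj})$ with correlations $c_{tj}=\sqrt{1-e^{-2R_{tj}}}$ and labels $\eta=Z'$. The values are $\sum_tG_t(c_{tj}Z'_{tj})_j$ for~$\cD$ and $\sum_tG_tZ_t'$ for~$\cD_\MC$. Minimizing $\sum R_{tj}$ subject to $\sum\lambda_{tj}e^{-2R_{tj}}\le\delta^2$ gives $\lambda_{tj}e^{-2R_{tj}}=\min(\theta,\lambda_{tj})$, and hence the last formula.
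\end{proof}

For Gaussian processes, sampling is thus strictly worse than quantization at all positive rates. The ratio $\cD_\MC/\cD$ tends to~$2$ as the rates tend to zero, so the Euclidean constant in Corollary~\ref{cor:two} is sharp. It tends to~$1$ as all rates tend to infinity.

\section{Optimal values}\label{sec:value}
The purpose of the nested distance is to control optimal values. We now count the scenarios that this purpose requires.

A \emph{Lipschitz program} consists of Polish decision sets $\mathcal X_1,\dots,\mathcal X_T$ and a real measurable cost $c(\xi,x)$ that is $1$-Lipschitz in~$\xi$, with $\inf_xc(0,x)>-\infty$. Its value on a labelled process is $v_c(Q)\coloneqq\inf\E c(\tilde\xi,x)$, where $x_t$ ranges over measurable functions of~$\eta_{:t}$. Put
\[ \err(P,Q)\coloneqq\sup_c|v_c(P)-v_c(Q)|, \]
and let $\Nval_m(\delta)$ be the least number of scenarios of a tree with $\err(P^m,\tilde P)\le\delta$, the Lipschitz condition referring to~$d_m$. The following is a form of the duality for causal transport \citep{BBLZ}.

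\begin{proposition}[Worst-case error of the value]\label{prop:dual}
Let $Q$ and~$Q'$ be labelled processes with continuous value maps, for instance trees or laws on~$\Xi$. Then $\sup_c\bigl(v_c(Q)-v_c(Q')\bigr)$ is the minimum of $\E d(\tilde\xi,\tilde\xi')$ over the couplings that are causal from $\eta$ to~$\eta'$. In particular, $\err\le\nd_1$.
\end{proposition}
\begin{proof}
A causal coupling turns a policy for~$Q'$ into a randomized policy for~$Q$ whose cost is larger by at most $\E d(\tilde\xi,\tilde\xi')$. Fixing the random numbers suitably gives one inequality.

For a law~$\nu$ of~$\eta'$, let $\phi(\nu)$ be the infimum of the expected distance over causal couplings from $Q$ to~$\nu$. These couplings form a closed convex set. By tightness, $\phi$ is attained and weakly lower semicontinuous, and it is convex. The Fenchel--Moreau theorem gives
\[ \phi(Q')=\sup_{f}\Bigl(\inf_\nu\bigl(\phi(\nu)+\E_\nu f\bigr)-\E_{Q'}f\Bigr), \]
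with $f$ bounded and continuous. Consider the program whose decisions are labels of~$Q'$, with cost $c(\xi,x)=d(\xi,y'(x))+f(x)$. Its value on~$Q$ is at least the inner infimum. Its value on~$Q'$ is at most $\E_{Q'}f$, by the policy $x=\eta'$.
\end{proof}

Optimal values therefore need one causal coupling in each direction, whereas the nested distance needs a single coupling that serves both. An \emph{admissible pair} for~$\delta$ consists of a labelled process~$Q$ and two couplings with~$P$, each of cost at most~$\delta^r$. The first, $(\xi,\eta)$, is causal from $\xi$ to~$\eta$. The second, $(\xi',\eta)$, is causal from $\eta$ to~$\xi'$. Put
\[ A_t\coloneqq I(\xi;\eta_{:t}),\qquad B_t\coloneqq I(\xi';\eta_{:t}),\qquad A_0=B_0=0. \]
With infima over admissible pairs for which these are finite, define
\[ \cR^-(\delta)\coloneqq\inf\,\max(A_T,B_T),\qquad\cR^+(\delta)\coloneqq\inf\Bigl(A_T+\max_{0\le t\le T}(B_t-A_t)\Bigr). \]
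Then $\cR^-\le\cR^+\le2\cR^-$. Using one bicausal coupling twice shows that $\cR^+\le\cR<\infty$. Mixtures show, as before, that $\cR^\pm$ are convex in~$\delta^r$ and hence continuous.

\begin{theorem}[Scenarios for optimal values]\label{thm:value}
Let $P$ have a finite $r$-th moment and let $\delta>0$. Then
\[ \limsup_{m\to\infty}\tfrac1m\log\Nval_m(\delta)\le\cR^+(\delta). \]
If $r=1$, then also $\frac1m\log\Nval_m(\delta)\ge\cR^-(\delta)$ for every~$m$.
\end{theorem}
\begin{proof}
For the lower bound, take a tree with $N$ scenarios and error at most~$\delta$. Proposition~\ref{prop:dual} provides causal couplings $(\xi,J)$ and $(\xi',J)$ in the two directions, each of cost at most~$\delta$. Their components $(\xi^i,J)$ and $(\xi'^i,J)$ are causal in the same directions. By independence, $\sum_iI(\xi^i;J)\le H(J)\le\log N$, and likewise for~$\xi'$. The uniform mixture over~$i$ is an admissible pair with $A_T,B_T\le\frac1m\log N$.

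For the upper bound, by continuity it suffices to consider an admissible pair with both costs below~$\delta^r$. Let $\Delta\coloneqq\max_t(B_t-A_t)\ge0$ and $\varepsilon>0$. Sample one tree from~$Q^m$ with
\[ n_1=\bigl\lceil e^{m(A_1+\Delta+2\varepsilon)}\bigr\rceil,\qquad n_t=\bigl\lceil e^{m(A_t-A_{t-1}+2\varepsilon)}\bigr\rceil\quad(t\ge2). \]
Then $N_t\ge e^{m(B_t+2\varepsilon)}$ for $t\ge1$. We realize both couplings on this tree.

Let $\pi$ be either of them. Let $\Lambda_t$ be the density under~$\pi^m$ of the pair formed by the true process and~$\eta_{:t}$, with respect to the product of the marginals. For nodes~$v$ at stage~$t$, with samples $\eta(v)$ along their paths, define
\[ \Gamma_t(\dd x,v)\coloneqq N_t^{-1}\Lambda_t\bigl(x,\eta(v)\bigr)\,P^m(\dd x). \]
Almost surely this is a probability measure whose second marginal is uniform. Averaged over the tree, the law of $(x,\eta(v))$ under~$\Gamma_t$ is the corresponding marginal of~$\pi^m$.

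\emph{From the process to the tree.} For the first coupling, $\ell_t\coloneqq\Lambda_t/\Lambda_{t-1}$ (with $0/0=1$) is the conditional density of~$\eta_t$ with respect to~$Q^m_t$. By causality it depends on~$\xi$ only through~$\xi_{:t}$. Let $S_t$ be the average of~$\ell_t$ over the children of the current node. Draw $\xi$ from~$P^m$, and at each stage choose a child with probability proportional to~$\ell_t$ (uniformly if $S_t=0$). This defines a path~$J'$ causally from~$\xi$.

Applied to~$\Gamma_{t-1}$, one step of this rule gives a measure at distance $\frac12\int|S_t-1|\,\dd\Gamma_{t-1}$ from~$\Gamma_t$. The expectation of this distance tends to zero, by~\eqref{eq:mean} with $s=e^{m(A_t-A_{t-1}+\varepsilon)}$ and the law of large numbers for $\log\ell_t$. Markov kernels do not increase total variation, so induction gives $\E\TV(\operatorname{Law}(\xi,J'\mid\text{tree}),\Gamma_T)\to0$. In particular, $J'$ is nearly uniform. By Lemma~\ref{lem:TV} we can generate causally from~$J'$ an exactly uniform path~$J$, with $J=J'$ except on an event of vanishing probability. The coupling $(\xi,J)$ is causal from $\xi$ to~$J$, and its averaged law satisfies the hypothesis of~\eqref{eq:transfer}.

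\emph{From the tree to the process.} For the second coupling, $\Gamma_T$ is already causal from the path to its first coordinate. However, this coordinate has law $S\cdot P^m$, where $S(x)$ is the average of $\Lambda_T(x,\eta(v))$ over the leaves. Put $s_t\coloneqq e^{m(B_t+\varepsilon)}$ and
\[ F\coloneqq\{\Lambda_t\le s_t\text{ for all }t\},\qquad g\coloneqq\Lambda_T\mathbf 1_F. \]
Fix~$x$. If two leaves share only the root, their values of~$g$ are independent. If their last common node is at stage $t\ge1$, the covariance is at most
\[ \E_{Q^m}\bigl(\E_{Q^m}[g\mid\eta_{:t}]\bigr)^2\le\E_{Q^m}[\Lambda_t^2;\Lambda_t\le s_t]\le s_t, \]
and such pairs make up a fraction of at most $1/N_t$ of all pairs. Splitting as in~\eqref{eq:mean} gives
\[ \E\TV(S\cdot P^m,P^m)\le\pi^m(F^c)+\tfrac12\Bigl(\sum_ts_t/N_t\Bigr)^{1/2}\longrightarrow0. \]
By Lemma~\ref{lem:TV} we can correct the first coordinate causally so that it has law~$P^m$, changing it with vanishing probability. The averaged law again satisfies the hypothesis of~\eqref{eq:transfer}.

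By~\eqref{eq:transfer}, both couplings have cost below~$\delta^r$ with probability tending to one. On this event $\err(P^m,\tilde P)\le\delta$, by Jensen's inequality and Proposition~\ref{prop:dual}. Since $\frac1m\log N_T\to A_T+\Delta+2T\varepsilon$, the assertion follows.
\end{proof}

\subsection{Long horizons}
The two bounds differ because the two couplings may need their branching at different stages. For contracting chains this conflict is negligible over long horizons. We now display the horizon in the notation.

\begin{theorem}[Coding theorem for optimal values]\label{thm:long}
Let $\xi$ be a time-homogeneous Markov chain on~$\mathbb R^k$ whose initial law and transition laws $K(x)$ have finite first moments. Suppose that the Wasserstein distance satisfies $w_1(K(x),K(x'))\le\kappa\,|x-x'|$ with $\kappa<1$. Let $r=1$ and $d(x,y)=\frac1T\sum_t|x_t-y_t|$. Then for every $\delta>0$ the limit $\varrho(\delta)\coloneqq\lim_T\cR_T^-(\delta)/T$ exists and is finite, and
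\[
\lim_{T\to\infty}\liminf_{m\to\infty}\frac{\log\Nval_{m,T}(\delta)}{mT}
=\lim_{T\to\infty}\limsup_{m\to\infty}\frac{\log\Nval_{m,T}(\delta)}{mT}=\varrho(\delta).
\]
\end{theorem}
\begin{proof}
Contraction gives $M\coloneqq\sup_t\E|\xi_t|<\infty$. Fix a block length~$\ell$, and let $P'$ consist of $b=\lfloor T/\ell\rfloor$ consecutive independent copies of~$\xi_{:\ell}$, followed by zeros. Couple $P$ and~$P'$ independently at the first stage of each block, and by optimal couplings of the kernels at its other stages. The expected distance starts below $2M$ in each block and contracts by~$\kappa$ at each step. Hence
\[ \nd_1(P,P')\le\frac{2M}{(1-\kappa)\ell}+\frac{M\ell}T. \]
The product coupling gives the same bound for $\err(P^m,P'^m)$.

Let $0<\delta'<\delta$. Take an admissible pair for~$\delta'$ and horizon~$\ell$, with $A_\ell,B_\ell\le\rho$, and repeat it independently in each block. This gives an admissible pair for~$P'$. For $t$ in the $j$-th block, it has $B_t\le j\rho$ and $A_T-A_t\le(b-j+1)\rho$. So the function~$\cR^+$ of~$P'$ is at most $(b+1)\cR_\ell^-(\delta')$ at~$\delta'$.

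Write $f_T\coloneqq\cR_T^-/T$, and let $\underline g_T\le\overline g_T$ be the lower and upper limits in~$m$ in the statement. Theorem~\ref{thm:value}, applied to $P$ and to~$P'$, gives
\[ f_T(\delta)\le\underline g_T(\delta)\qquad\text{and}\qquad\limsup_T\overline g_T(\delta)\le f_\ell(\delta')\quad\text{for all large }\ell. \]
The function $\varrho\coloneqq\limsup_Tf_T$ is therefore finite. It is convex, and hence continuous. The display also gives $\varrho(\delta)\le\liminf_\ell f_\ell(\delta')$. Letting $\delta\downarrow\delta'$ shows that $f_T$ converges to~$\varrho$. Letting $\delta'\uparrow\delta$ in the display then proves the assertion.
\end{proof}

For Gaussian autoregressions and the Euclidean distance, the rate has a closed form.

\begin{theorem}[Gaussian autoregression]\label{thm:AR}
Let $\xi_1=Z_1$ and $\xi_t=a\xi_{t-1}+\sqrt{1-a^2}\,Z_t$, with $|a|<1$ and independent standard Gaussian~$Z_t$. Let $r=2$ and $d(x,y)^2=\frac1T\sum_t(x_t-y_t)^2$. For $0<\delta<1$ and every~$T$, all limit points of $\frac1m\log\Nval_m(\delta)$ lie in the interval
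\[ \Bigl[T\varrho,\ T\varrho+\frac12\log\frac1{1-a^2}\Bigr],\qquad\text{where}\quad\varrho\coloneqq\frac12\log\Bigl(a^2+\frac{1-a^2}{\delta^2}\Bigr). \]
\end{theorem}

The number~$\varrho$ is the sequential rate--distortion function of this process \citep{TSM}, which concerns only the coupling from the process to the tree. The theorem shows that the reverse coupling needs no additional rate per stage.

\begin{proof}
Put $\sigma^2\coloneqq1-a^2$.

\emph{Upper bound.} Let $v_1\coloneqq1$ and $v_t\coloneqq a^2\delta^2+\sigma^2$ for $t\ge2$, so that $v_t>\delta^2$. Starting from $\eta_0=0$, define labels and values by
\[ \eta_t=a\eta_{t-1}+W_t,\qquad W_t\coloneqq(1-\delta^2/v_t)(\xi_t-a\eta_{t-1})+\delta\sqrt{1-\delta^2/v_t}\;Z_t', \]
with new independent standard Gaussian~$Z_t'$. By induction, $\xi_t-a\eta_{t-1}$ has variance~$v_t$ and is independent of~$\eta_{:t-1}$, while $\xi_t-\eta_t$ has variance~$\delta^2$ and is independent of~$\eta_{:t}$. This coupling is causal from $\xi$ to~$\eta$, has cost~$\delta^2$, and satisfies $A_t-A_{t-1}=\frac12\log(v_t/\delta^2)$.

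The $W_t$ are independent, with variances $1-\delta^2$ for $t=1$ and $(1-\delta^2)\sigma^2$ for $t\ge2$. Thus $\eta=\beta\hat\xi$, where $\beta=\sqrt{1-\delta^2}$ and $\hat\xi$ has law~$P$. For the reverse coupling we exchange roles and use the pair $(\hat\xi,\beta\xi)$. Its second member has the law of~$\eta$, and its first member is generated causally from the second. By symmetry the cost is again~$\delta^2$.

Given~$\eta_{:t}$, the later labels depend on~$\xi_{:t}$ only through~$\xi_{t+1}$. Hence $B_T=A_T$, and for $t<T$
\[ B_t=I(\eta;\xi_{:t})\le A_t+I(\xi_{:t};\xi_{t+1}\mid\eta_{:t})=A_t+\frac12\log\frac{a^2\delta^2+\sigma^2}{\sigma^2}. \]
Since $A_T=T\varrho-\frac12\log(a^2\delta^2+\sigma^2)$, we get $\cR^+(\delta)\le T\varrho-\log\sigma$. Theorem~\ref{thm:value} gives the upper bound.

\emph{Lower bound.} Take a tree with $N$ scenarios and error at most~$\delta$. Proposition~\ref{prop:dual} gives a coupling, causal from $\xi$ to~$J$, with $\E d_m(\xi,\tilde\xi)\le\delta$. We first pass to the second moment, by an argument in the manner of \citet{Marton}.

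For $\delta'>\delta$, the event $\{d_m\le\delta'\}$ has probability at least $p\coloneqq1-\delta/\delta'$. Condition on it, and let $\mu_t$ be the resulting law of the innovation $Z_t\in\mathbb R^m$ given $(Z_{:t-1},J_{:t-1})$. Before conditioning, this law was the standard Gaussian~$\gamma$. The chain rule therefore gives $\sum_t\E\KL(\mu_t\mid\gamma)\le\log(1/p)$. By \citet{Talagrand}, $w_2(\mu_t,\gamma)^2\le2\KL(\mu_t\mid\gamma)$.

Using optimal couplings and new random numbers, generate from $(Z_{:t},J_{:t-1})$ a standard Gaussian vector $\bar Z_t$ that is independent of $(Z_{:t-1},\bar Z_{:t-1},J_{:t-1})$. Then $\sum_t\E|Z_t-\bar Z_t|^2\le2\log(1/p)$, a bound that does not depend on~$m$. The autoregression~$\bar\xi$ driven by~$\bar Z$ has law~$P^m$, and
\begin{equation}\label{eq:second}
\E d_m(\bar\xi,\tilde\xi)^2\le\delta'^2+o(1)\qquad(m\to\infty).
\end{equation}

The rest is the usual converse for sequential coding. Define $D_t$ by $h(\bar\xi_t\mid J_{:t})=\frac m2\log(2\pi eD_t)$. The maximum entropy bound gives $D_t\le1$ and $D_t\le\frac1m\E|\bar\xi_t-\tilde\xi_t|^2$. The conditional entropy power inequality gives $h(\bar\xi_{t+1}\mid J_{:t})\ge\frac m2\log\bigl(2\pi e(a^2D_t+\sigma^2)\bigr)$. Therefore
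\begin{align*}
\log N\ge\sum_{t=1}^TI(\bar\xi_t;J_t\mid J_{:t-1})
&\ge\frac m2\Bigl(\log\frac1{D_1}+\sum_{t=2}^T\log\frac{a^2D_{t-1}+\sigma^2}{D_t}\Bigr)\\
&\ge\frac m2\sum_{t=1}^T\log\Bigl(a^2+\frac{\sigma^2}{D_t}\Bigr),
\end{align*}
where the last step uses $a^2D_T+\sigma^2\le1$. The summand is convex and decreasing in~$D_t$. Apply Jensen's inequality and~\eqref{eq:second}, and let $m\to\infty$ and then $\delta'\downarrow\delta$.
\end{proof}

\begin{remark}[Comparison of the criteria]
For this process the numbers in Proposition~\ref{prop:Gauss} satisfy $\sum_t\lambda_t=1$ and $T\lambda_t=1-a^{2(T-t+1)}$ for $t\ge2$. The table gives the branching per stage and component, $N^{1/(mT)}$, that accuracy~$\delta$ requires as first $m$ and then~$T$ tends to infinity.
\begin{center}
\begin{tabular}{lcc}
& Branching & $a=0.99$, $\delta=0.2$\\\hline
Monte Carlo tree with equal $n_t$, for $\nd_2$ & $(\delta^2-\delta^4/4)^{-1/2}$ & $5.03$\\
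Best tree for $\nd_2$ & $1/\delta$ & $5.00$\\
Best tree for optimal values & $\bigl(a^2+(1-a^2)/\delta^2\bigr)^{1/2}$ & $1.22$
\end{tabular}
\end{center}
Persistence reduces the number of scenarios needed for optimal values, but not the number needed for the nested distance.
\end{remark}

\section{Conclusion}
For processes with many independent, identically distributed components, a tree within nested distance~$\delta$ needs
\[ N=\exp\bigl(m\,\cR(\delta)+o(m)\bigr) \]
scenarios, and the optimal branching rates are conditional mutual informations. Random trees attain this count when they are sampled from a suitable labelled process. Sampling from the process itself costs at most a factor of two in accuracy. For arbitrary dependence between the components, Theorem~\ref{thm:random} and Corollary~\ref{cor:two} give the corresponding bounds in every finite dimension.

Optimal values require two causal couplings in place of one bicausal coupling, and this can save a factor that is exponential in both the dimension and the horizon. We have determined the resulting rate over long horizons, for contracting Markov chains with an additive distance and for Gaussian autoregressions with the Euclidean distance. For a general component process at a fixed horizon, Theorem~\ref{thm:value} leaves a factor of at most two in the exponent when $r=1$. Its exact value remains open.

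\end{document}
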